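# ON THE LIFETIME OF FRACTIONAL PERFECT MATCHINGS UNDER SEMIDEFINITE LIFTINGS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Every fractional perfect matching of the clique on $2n+1$ nodes is cut off by $n$ iterations of the Lovász-Schrijver semidefinite procedure. We ask how long a given one survives. Only the uniform point survives $n-1$ iterations. However, all but a vanishing fraction of the points, by volume, survive $n-O(\log^5 n)$ iterations. A point whose weight matrix has second largest absolute eigenvalue $\lambda$ survives $n-O(\lambda n\log^4 n)$ iterations. If its coordinates are $O(1/n)$, the loss is $O(\lambda n)$, and this order is attained. We also determine, up to polylogarithmic factors, how many edges a graph on $2n+1$ nodes needs in order to keep a fractional perfect matching for $n-t$ iterations.

**1. Introduction.** The semidefinite procedure of Lovász and Schrijver (1991) shrinks a relaxation of a 0-1 problem, step by step, to its integer hull. Stephen and Tunçel (1999) proved that it reaches the matching polytope of the clique on $2n+1$ nodes in exactly $n$ iterations. For the lower bound, they showed that the point with all coordinates $1/(2n)$ is still present after $n-1$ iterations.

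This point is the center of the polytope of fractional perfect matchings, all of which must be cut off. Its analysis depends on its symmetry, which allows the eigenvalues of the lifted matrix to be listed. Symmetry plays a similar role in the later bounds of Grigoriev (2001), Mathieu and Sinclair (2009), and Au, Lindzey and Tunçel (2020). What happens to the other points? Is the center unusually hard to cut off, or does the procedure leave most of the polytope in place until the end?

The closest results we know concern graphs rather than prescribed points. Answering a question of Razborov, Austrin and Risse (2022) proved that $\Omega(n/\log n)$ iterations are needed to refute the existence of a perfect matching in a sparse random regular graph of odd order. Biswas and Nenadov (2025) extended this to spectral expanders. These results hold for sums of squares and for constant degree, neither of which we treat. They do not determine the number of iterations asymptotically.

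In this paper, we show that the center is the only point to survive $n-1$ iterations, but that almost every point survives $n-O(\log^5 n)$. The second statement follows from a lower bound for all points whose weight is evenly distributed between sets of nodes. The same bound shows that a point with second largest absolute eigenvalue $\lambda$ survives $n-O(\lambda n\log^4 n)$ iterations. Hence the refutation takes $(1-o(1))n$ iterations on every regular graph on $2n+1$ nodes with normalized eigenvalue $\lambda=o(\log^{-4}n)$. On almost all graphs on $2n+1$ nodes, it takes between $n-O(\log^2 n)$ and $n-\Omega(\log n)$ iterations.

**2. Fractional perfect matchings.** For a node set $S$ of odd size, let $E(S)$ be the edge set of the clique on $S$, and let $\delta(v)$ be the set of edges at $v$. Define

$$
\begin{aligned}
P(S)&:=\{x\in\mathbb R_+^{\{0\}\cup E(S)}: x(\delta(v))\le x_0,\ \forall v\in S\},\\
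F(S)&:=\{x\in\mathbb R_+^{E(S)}: x(\delta(v))=1,\ \forall v\in S\}.
\end{aligned}
$$

We identify an edge vector $x$ with the symmetric matrix $X=(x_{vw})$ with zero diagonal, and write $x(A,B):=\mathbf 1_A^TX\mathbf 1_B$. The all-ones matrix is $J$. Absolute values are taken entrywise, matrix norms are the induced ones, and constants in $O(\cdot)$ are absolute unless a subscript is shown.

Throughout, $V$ has $\nu:=2n+1\ge3$ nodes. For $x\in F(V)$, put

$$
\lambda:=\|X-J/\nu\|_2,\qquad K:=\nu\max_e x_e,\qquad L:=1+\log K.
$$

Since $X$ has trace zero, $\lambda\ge1/(\nu-1)$. Therefore

$$
1<K\le1+\lambda\nu\le2\lambda\nu. \tag{1}
$$

**Lemma 2.1.** *Let $X$ be a symmetric non-negative $s\times s$ matrix with zero diagonal, entries at most $\eta$, and row sums $\rho_v\in[1/2,2]$. Suppose that*

$$
x(A,B)\le(\rho(A)+\rho(B))/3\quad\text{for all disjoint }A,B. \tag{2}
$$

*Let $R:=\operatorname{diag}(\rho)$. Then $\Gamma:=(R+X)^{-1}$ exists, $\|\Gamma\|_2\le36$, and $\|\Gamma\|_1=O(\log(4\eta s))$.*

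*Proof.* Trevisan (2008, Lemma 3) proves the following. If $z^T(R+X)z\le\gamma z^TRz$ for some $z\ne0$, then some nonzero $y\in\{0,\pm1\}^s$ satisfies

$$
\sum_{v,w}x_{vw}|y_v+y_w|\le\sqrt{8\gamma}\sum_v\rho_v|y_v|.
$$

For $y=\mathbf 1_A-\mathbf 1_B$, the left side equals $2\rho(A\cup B)-4x(A,B)$. So (2) gives $R+X\succeq R/18$, and hence the first bound.

The matrix $Q:=(I-XR^{-1})/2$ has $\|Q\|_1\le1$. It is similar, through $R^{1/2}$, to a symmetric matrix with spectrum in $[0,35/36]$. Each column $q$ of $X$ therefore satisfies

$$
\|Q^jq\|_1\le\min\{2,\ 2\sqrt{2\eta s}\,(35/36)^j\}.
$$

Since $\Gamma=\frac12R^{-1}\sum_{j\ge0}Q^j$, we get $\|\Gamma X\|_1=O(\log(4\eta s))$. Finally, $\Gamma=(I-\Gamma X)R^{-1}$. $\square$

**3. Lovász-Schrijver procedure and lifetimes.** We write $Y_0$ and $Y_e$ for the columns of a matrix $Y$ indexed by $\{0\}\cup E(S)$.

**Definition 3.1.** For a convex cone $\mathcal C\subseteq P(S)$, the cone $N_+(\mathcal C)$ consists of the vectors $Y_0$ for which $Y$ is symmetric positive semidefinite, $Y_0=\operatorname{Diag}(Y)$, and $Y_e,\,Y_0-Y_e\in\mathcal C$ for all $e$. The *lifetime* $\tau(x)$ of $x\in F(S)$ is the largest $r\ge0$ with $(1,x)\in N_+^r(P(S))$.

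For $y\in F(S\setminus e)$, let $e\oplus y\in F(S)$ be its extension by $1$ on $e$ and by $0$ on the other new edges. Lemmas 4.1 and 4.2 and Theorem 5.1 of Stephen and Tunçel give the following.

**Theorem 3.1** (Stephen and Tunçel (1999)). *We have $\tau(e\oplus y)\ge\tau(y)$. The uniform point of $F(V)$ has lifetime $n-1$, and no point has a larger one.*

In fact $\tau(e\oplus y)=\tau(y)$. The reverse inequality follows by induction on the number of iterations, passing to principal submatrices.

**Definition 3.2.** A *lifting* of $x\in F(S)$ is a symmetric positive semidefinite $Y$ with $Y_0=\operatorname{Diag}(Y)=(1,x)$ such that, for every $e$ in the support of $x$,

$$
Y_e=x_e\,(1,e\oplus x^e)\quad\text{for some }x^e\in F(S\setminus e).
$$

The other columns $Y_e$ vanish, so the support of each $x^e$ is contained in that of $x$. The next lemma is the recursion of Stephen and Tunçel, stated for an arbitrary point.

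**Lemma 3.1.** *Every lifting of $x$ satisfies*

$$
x=\sum_{e\in\delta(v):\,x_e>0}x_e\,(e\oplus x^e)\quad\text{for all }v\in S. \tag{3}
$$

*Moreover, $\tau(x)\ge r+1$ if and only if $x$ has a lifting in which every $x^e$ has lifetime at least $r$.*

*Proof.* Every column of a lifting satisfies the degree constraints with equality. By symmetry, $Y_0=\sum_{e\in\delta(v)}Y_e$. This proves (3). It also expresses $Y_0-Y_e$ as a sum of columns $Y_f$, so the stated condition is sufficient by Theorem 3.1.

Conversely, let $Y$ certify $\tau(x)\ge r+1$. The vectors $Y_e$ and $Y_0-Y_e$ lie in $P(S)$, and all degree constraints are tight at their sum. So they are tight at $Y_e$. Thus $Y$ is a lifting, and $\tau(x^e)=\tau(e\oplus x^e)\ge r$. $\square$

**4. Construction of a lifting without symmetry.** We construct a lifting in which each $x^e$ arises from $x$ by rescaling at the nodes, up to an error that is smaller by a factor $\eta$. The matrix $Z$ below is a signless analogue of the transfer current matrix of an electrical network.

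**Lemma 4.1.** *There is a constant $c_0>0$ with the following property. Let $x\in F(S)$ satisfy (2) and have entries at most $\eta$. Put $\Lambda:=\log(4\eta|S|)$ and suppose that $\eta\Lambda\le c_0$. Then $x$ has a lifting in which each $x^e$ has the form*

$$
x^e_{vw}=x_{vw}\exp(h_v+h_w+\psi_{vw}),\qquad |h_v|\le k_v,\qquad|\psi_{vw}|\le\eta(k_v+k_w). \tag{4}
$$

*Here $h,\psi,k$ depend on $e$, and $\|k\|_\infty=O(\eta)$, $\|k\|_1=O(\Lambda)$.*

*Proof.* We use only the edges in the support of $x$. Let $M$ be the node-edge incidence matrix, with columns $\chi_e$, and let $D:=\operatorname{diag}(x)$. Then $MDM^T=I+X$. Define

$$
\Gamma:=(I+X)^{-1},\qquad Z:=M^T\Gamma M,\qquad\Pi:=I-ZD.
$$

Direct multiplication gives

$$
MDZ=M,\qquad MD\Pi=0,\qquad\Pi D^{-1}\Pi^T=D^{-1}-Z. \tag{5}
$$

Call a vector $q$ *flat* if $\|q\|_\infty=O(\eta)$ and $\|q\|_2=O(\sqrt\eta)$. A matrix $H$ with $|H|\le X+X^2$ has flat rows and columns, and $\|H\|_2\le2$. By Cauchy-Schwarz, it maps vectors of length $O(\sqrt\eta)$ to flat vectors. By Lemma 2.1, $\Gamma=I-X\Gamma$ then preserves flatness. In particular,

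$$
Z_{ef}=|e\cap f|-\chi_f^T\Gamma X\chi_e=|e\cap f|+O(\eta). \tag{6}
$$

We will correct $D^{-1}-Z$ on the pairs of edges that meet. Let $\mathcal W$ be the space of symmetric matrices $W$ that vanish on pairs of disjoint edges and satisfy $(MDW)_{uf}=0$ whenever $u\in f$. Give it the norm

$$
\|W\|_*:=\max\Big\{\max_{e\ne f}|W_{ef}|,\ \eta\max_e|W_{ee}|\Big\}.
$$

Let $[U]$ denote the matrix $U$ with its entries on disjoint pairs replaced by zero. If $u\in f$, then every edge at $u$ meets $f$, so $(MD[U])_{uf}=(MDU)_{uf}$. By (5), $\Phi(W):=[\Pi W\Pi^T]$ maps $\mathcal W$ to itself, and $[Z-J]\in\mathcal W$. By (6), $\|[Z-J]\|_*=O(\eta)$.

For $W\in\mathcal W$, let $q_f$ be column $f$ of $MDW$, and let $H:=MDWDM^T$. The vector $q_f$ vanishes at the ends of $f$. At any other node $w$, only the edges joining $w$ to $f$ contribute. Hence

$$
|q_f|\le\|W\|_*X\chi_f,\qquad|H|\le\|W\|_*(X+X^2). \tag{7}
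$$

Furthermore,

$$
(\Pi W\Pi^T-W)_{ef}=-\chi_e^T\Gamma q_f-\chi_f^T\Gamma q_e+\chi_f^T\Gamma H\Gamma\chi_e. \tag{8}
$$

If $\|W\|_*\le1$, then $q_e$, $q_f$ and $H\Gamma\chi_e=H\chi_e-H\Gamma X\chi_e$ are flat, so (8) is $O(\eta)$. Since $\eta\le c_0$, the map $\Phi$ differs from the identity by an operator of norm at most $1/2$ when $c_0$ is small. We can therefore fix $W\in\mathcal W$ with

$$
\Phi(W)=[Z-J],\qquad\|W\|_*=O(\eta).
$$

Now define

$$
\Delta:=\Pi(D^{-1}+W)\Pi^T,\qquad Y:=\begin{bmatrix}1&x^T\\x&xx^T+D\Delta D\end{bmatrix}.
$$

The absolute row sums of $WD$ are at most $3\|W\|_*<1$. Thus $D^{-1}+W\succeq0$, and so $Y\succeq0$. By (5) and the choice of $W$, we have $[\Delta]=D^{-1}-[J]$. So $Y_{ee}=x_e$, and $Y_{ef}=0$ for distinct edges that meet. Since $MD\Delta=0$, every column of $Y$ satisfies the degree constraints with equality.

It remains to examine $x^e_f=x_f(1+\Delta_{ef})$ for $f=vw$ disjoint from $e$. Put

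$$
h:=\Gamma(X\chi_e-q_e+H\Gamma\chi_e),\qquad m:=X|\Gamma\chi_e|.
$$

By (6)–(8),

$$
\Delta_{ef}=h_v+h_w-q_f^T\Gamma\chi_e=h_v+h_w+O\big(\eta(m_v+m_w)\big).
$$

Both $h$ and $m\le X\chi_e+X|\Gamma X\chi_e|$ are flat. Thus $\Delta_{ef}=O(\eta)$ and $x^e\ge0$. Lemma 2.1 gives $\|m\|_1=O(\Lambda)$ and $\|h\|_1=O(\Lambda+\eta\Lambda^2)=O(\Lambda)$. Taking logarithms yields (4), with $k$ a large constant multiple of $|h|+m$. $\square$

**5. Iteration of the construction.** Repeated use of Lemma 4.1 may distort the point at some nodes. We remove such nodes by (3), at the price of one iteration each. This resembles the expansion correction of Alekhnovich, Arora and Tourlakis (2005).

Let $\varepsilon\le1/10$ be an absolute constant, which will be fixed in the proof of Lemma 5.2.

**Definition 5.1.** For $a,b\ge0$, a point $x\in F(V)$ is *$(a,b)$-mixing* if, for all $A,B\subseteq V$,

$$
\big|\nu\,x(A,B)-|A||B|\big|\le\varepsilon|A||B|+a(|A|+|B|)+b\sqrt{|A||B|}. \tag{9}
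$$

By averaging over level sets, (9) remains true when $\mathbf 1_B$ is replaced by any $z\in[0,1]^V$ and $|B|$ by $\|z\|_1$.

Fix such a point and put

$$
t:=C_0L^4(a\log\nu+b+K), \tag{10}
$$

where $C_0$ is sufficiently large in terms of $\varepsilon$. Assume that $\nu>t$.

We build a tree of *states*. A state consists of a set $S\subseteq V$ of size $s$, a point $y\in F(S)$, and vectors $g\in\mathbb R^S$, $d\in\mathbb R_+^S$ such that

$$
y_{vw}=\frac\nu s\,x_{vw}\exp(g_v+g_w+\varphi_{vw})\quad\text{with }|\varphi_{vw}|\le d_v+d_w. \tag{11}
$$

The *load* of $v$ is $|g_v|+d_v$. The root has $y=x$ and $g=d=0$. A state is a leaf if $s\le t$ or if some load exceeds $1/50$.

In any other state, the entries of $y$ are at most $\eta:=2K/s$. For disjoint $A,B\subseteq S$, (9) gives

$$
y(A,B)\le\exp(1/25)\Big(\frac{1+\varepsilon}4+\frac{a+b}s\Big)(|A|+|B|)\le\frac{|A|+|B|}3.
$$

So Lemma 4.1 applies to $y$, with $\Lambda=O(L)$. Increase every $k_v$ by $2/s$, which preserves its conclusions. Each edge $e$ in the support of $y$ then gives a state on $S\setminus e$, with point $y^e$ and

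$$
g'_v:=g_v+h_v+\tfrac12\log(1-2/s),\qquad d'_v:=d_v+\eta k_v.
$$

If all loads are at most $1/100$, the state is *free*, and all these states are its children. Otherwise it is *forced*: we choose a node $v$ of maximum load and keep only the children with $e\in\delta(v)$.

One step changes each load by $O(K/s)$. Hence all loads in the tree are at most $1/25$.

**Lemma 5.1.** *There is an absolute constant $c>0$ with the following property. Consider $T$ consecutive steps of a branch, starting from a state $(S,y,g,d)$. Let $0<\theta\le1$ satisfy $\max\{LT,a\}\le c\theta s$. Then all but*

$$
O\Big(LT\Big(\frac a{\theta s}+\frac{b^2}{\theta^2s^2}\Big)\Big)
$$

*nodes $v$ satisfy $|g'_v-g_v|\le\theta+O(d'_v-d_v)$ in every state $(S',y',g',d')$ of this segment that contains $v$.*

*Proof.* Define $z\in[0,1]^V$ as follows. It is $0$ outside $S$ and $1$ on the nodes removed during the segment. At any other node $w$, it is the minimum of $1$ and the sum of the values $k_w$ over the segment. Then $\omega:=\|z\|_1=O(LT)$.

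Let $\bar h$ and $\bar\psi$ be the sums of $h$ and $\psi$ over the steps from $S$ to $S'$. Then $\bar h_v=g'_v-g_v+O(T/s)$. The degree equation of $y'$ at $v$ reads

$$
\exp(-\bar h_v)=\sum_{w\in S'}y_{vw}\exp(\bar h_w+\bar\psi_{vw}).
$$

All exponents are bounded, since the loads are. Hence $|\bar h_w+\bar\psi_{vw}|=O(z_w+d'_v-d_v)$. Comparing with $\sum_{w\in S}y_{vw}=1$, we obtain

$$
|g'_v-g_v|=O\Big(\frac\nu s(Xz)_v+\frac Ts+d'_v-d_v\Big).
$$

It suffices to discard the set $A$ of nodes with $\nu(Xz)_v>c_1\theta s$, for a small constant $c_1$. By (9),

$$
c_1\theta s|A|\le(2\omega+a)|A|+a\omega+b\sqrt{|A|\omega}.
$$

For small $c$, the first term on the right is at most half the left side. The bound on $|A|$ follows. $\square$

**Lemma 5.2.** *On any branch, at most $t_0=O_\varepsilon(t/(C_0L^2))$ nodes ever have load above $1/100$.*

*Proof.* Call $v$ *damaged* if $d_v>\varepsilon$ somewhere on the branch. A step adds $O(K^2/s^2)$ to each $d_v$, and $O(KL/s)$ to all of them together. For a large constant $C$, the steps with $s\ge CK^2/\varepsilon$ add at most $\varepsilon/2$ to each $d_v$. The remaining steps add $O_\varepsilon(KL^2)$ in total. So there are $O_\varepsilon(KL^2)$ damaged nodes.

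Consider a state that is not a leaf. Put $z^\pm_w:=\exp(g_w\pm d_w)\le2$ on $S$, extend by zero, and let $\mu^\pm:=\|z^\pm\|_1/s$. By (11) and the degree equation at $v$,

$$
\exp(-d_v)\,\frac\nu s(Xz^-)_v\le\exp(-g_v)\le\exp(d_v)\,\frac\nu s(Xz^+)_v.
$$

Apply (9) to $z^\pm/2$ and to the subsets of $S$ on which $\frac\nu s(Xz^\pm)_v-\mu^\pm$ is above $3\varepsilon$ or below $-3\varepsilon$. Each of these subsets has $O_\varepsilon(a+b^2/s)$ nodes. Call these nodes *exceptional*.

For large $C_0$, at most $\varepsilon s$ nodes are damaged or exceptional. Thus $\mu^+-\mu^-=O(\varepsilon)$, and every other node has $g_v=-\log\mu^++O(\varepsilon)$. Averaging $z^+$ gives $\mu^+=1/\mu^++O(\varepsilon)$. So every such node has $g_v=O(\varepsilon)$.

Now cut the branch into consecutive segments. A segment starting at size $s$ has $\lfloor c\varepsilon s/L\rfloor\ge1$ steps, except that the last may be shorter. Apply the preceding argument at its start, and Lemma 5.1 with $\theta=\varepsilon$. Apart from the damaged nodes and $O_\varepsilon(a+b^2/s)$ others, every node has load $O(\varepsilon)$ throughout the segment. We fix $\varepsilon$ so that this load is at most $1/100$.

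Only $O_\varepsilon(L)$ segments start in each dyadic range of $s$. The total count is therefore

$$
O_\varepsilon(KL^2+La\log\nu+Lb^2/t),
$$

and (10) completes the proof. $\square$

Many nodes may be waiting for removal at the same time. We show that none of them waits too long.

**Lemma 5.3.** *No load in the tree exceeds $1/50$.*

*Proof.* Suppose that a branch ends in a leaf with such a load. Put $\ell:=\lceil2L\rceil$ and $\theta:=1/(200\ell)$, so that $2^\ell\ge K$. For $0\le j\le\ell$, take the longest final run of states on the branch whose maximum loads exceed $1/100+j\theta$. Let it contain $T_j\ge1$ states.

All states of this run except the leaf are forced, and each of them loses a node of maximum load. So the run exhibits $T_j$ distinct nodes with load above $1/100+j\theta$. In particular, $T_j\le t_0$.

For $j<\ell$, consider the $T_j$ steps from the state just before run $j$ to the leaf. In that state, all loads are at most $1/100+j\theta$. Hence at least $T_{j+1}$ nodes gain more than $\theta$ in load during these steps.

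By Lemma 5.2 and (10), Lemma 5.1 applies to these steps with $\theta/2$. Each of the $T_{j+1}$ nodes is either an exception in that lemma or gains $\Omega(\theta)$ in $d_v$. The gains in $d$ sum to $O(KLT_j/t)$. Thus, for large $C_0$,

$$
T_{j+1}=O\Big(\frac{L^2(a+K)}t+\frac{L^3b^2}{t^2}\Big)T_j\le\frac{T_j}2.
$$

It follows that $T_\ell\le t_0/K$. Each step changes a load by $O(K/t)$, so the loads in the leaf are at most $3/200+O(t_0/t)<1/50$. This is a contradiction. $\square$

**6. Analysis of the lifetimes.** We begin with the lower bound.

**Theorem 6.1.** *Every $(a,b)$-mixing point $x\in F(V)$ satisfies*

$$
\tau(x)\ge n-C_0L^4(a\log\nu+b+K).
$$

*In particular, every $x\in F(V)$ satisfies*

$$
\tau(x)\ge n-3C_0\lambda\nu\,(1+\log K)^4.
$$

*Proof.* We may assume that $\nu>t$. By Lemma 3.1, the lifetime of the point in a free state exceeds the least lifetime of its children. By (3), Theorem 3.1 and convexity, the lifetime in a forced state is at least the least lifetime of its children. So $\tau(x)$ is at least the minimum number of free states on a branch.

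By Lemma 5.3, every branch has at least $(\nu-t)/2$ steps. By Lemma 5.2, at most $t_0\le t/2$ of them start in a forced state. Hence $\tau(x)\ge n-t$.

For the second statement, every point is $(0,\lambda\nu)$-mixing, and (1) applies. $\square$

Let $\alpha(x)$ be the stability number of the support graph of $x$.

**Theorem 6.2.** *Every $x\in F(V)$ satisfies $\tau(x)\le n-\alpha(x)$. The uniform point is the only one with lifetime $n-1$.*

*Proof.* Let $A$ be stable in the support. The edges meeting $A$ have weight $|A|$, out of a total of $n+1/2$. So $|A|\le n$, and some edge $e$ of the support misses $A$. If $\tau(x)\ge1$, Lemma 3.1 gives a point $x^e$ on $2n-1$ nodes with $\tau(x^e)\ge\tau(x)-1$. The set $A$ is stable in its support, and the bound follows by induction.

Uniqueness is clear for $n=1$. Let $n\ge2$ and $\tau(x)=n-1$. By induction, $x$ has a lifting in which every $x^e$ is uniform. For disjoint $e$ and $f$, this gives $x_e=(2n-2)Y_{ef}=x_f$. The disjointness graph on $E(V)$ is connected, so $x$ is uniform. $\square$

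For bounded $K$, the loss $O(\lambda n)$ in Theorem 6.1 cannot be improved in general. Give equal weights to the edges of a complete multipartite graph of odd order with at least three classes, each of size $\alpha$. Then $K\le3/2$ and $\lambda\nu=K\alpha$, so $n-\tau(x)=\Theta(\lambda n)$. Similarly, a Paley graph of square order $\nu$ has $\lambda=1/(\sqrt\nu-1)$ and $\alpha=\sqrt\nu$. Its uniform point has lifetime $n-\Theta(\sqrt n)$.

We turn to a typical point. The comparison with independent exponential variables below follows the maximum entropy method of Barvinok and Hartigan (2010).

**Theorem 6.3.** *A point $x$ chosen uniformly from $F(V)$ satisfies $\tau(x)\ge n-O(\log^5n)$ with probability $1-o(1)$.*

*Proof.* Each coordinate is non-negative and log-concave, with mean $1/(\nu-1)$. Such a variable exceeds $u$ times its mean with probability $O(\exp(-\Omega(u)))$ (Borell 1974). So $K\le K_0=O(\log\nu)$ with probability $1-o(1)$. By Theorem 6.1, it suffices to show that $x$ is $(a,0)$-mixing with probability $1-o(1)$, where $a$ is a large constant multiple of $\log^3\nu$.

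Fix nonempty $A,B$, and a constant $\zeta>0$ that is small compared with $\varepsilon$. Form $U$ by adding to $A\cup B$ a uniformly random subset of $V$ of size

$$
\min\{\nu,\ \lceil CK_0(|A|+|B|)\log\nu\rceil\},
$$

where $C$ is large. Put $m:=|U|$ and $\beta_v:=\nu\,x(\{v\},U)$. Call $U$ *balanced* if $|\beta_v-m|\le\zeta m$ for all $v\in U$.

If $K\le K_0$, the Chernoff bound for sampling without replacement shows that $U$ is balanced with probability at least $1/2$. At the cost of a factor $2$, it is thus enough to bound, for fixed $U$, the probability that $U$ is balanced and (9) fails for $A,B$.

Condition on the coordinates outside $E(U)$. They determine $\beta$, and we assume that $U$ is balanced. The restriction $\xi$ of $\nu x$ to $E(U)$ is uniform on the polytope of non-negative vectors with degrees $\beta$. Almost surely, this polytope contains a positive point. Let $\xi^*$ maximize $\sum_e\log\xi_e$ over it. Then $1/\xi^*_{vw}=\pi_v+\pi_w$ for some multipliers $\pi$.

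Choose distinct nodes $u,v$ with the largest and the smallest multiplier. For every other $w$,

$$
\xi^*_{vw}/\xi^*_{uw}\ge\kappa:=2\pi_u/(\pi_u+\pi_v)\ge1.
$$

Also, $\xi^*_{uv}$ is the smallest entry at $v$. Hence $\beta_v\ge\kappa(\beta_u-\beta_v/(m-1))$, and $\kappa=1+O(\zeta)$. So the multipliers agree up to a factor $1+O(\zeta)$, and $\xi^*_e=1+O(\zeta)$ for all $e$.

For $\gamma\in[-1/2,1/2]^{E(U)}$, give the edges independent exponential weights with rates $1/\xi^*_e-\gamma_e$. Let $f_\gamma$ be the density of their degree vector. Since $\sum_e\xi_e/\xi^*_e=\pi^T\beta$ is constant on the polytope,

$$
\mathbb E\exp(\gamma^T\xi)=\frac{f_\gamma(\beta)}{f_0(\beta)}\prod_e(1-\gamma_e\xi^*_e)^{-1}.
$$

Choose $m$ edges with a nonsingular incidence matrix, and condition on the other weights. All rates are at most $2$, so $f_\gamma\le2^m$.

The density $f_0$ is log-concave with mean $\beta$. Such a density on $\mathbb R^m$ satisfies $f_0(\beta)\ge\exp(-m)\max f_0$ (Fradelizi 1997). By Markov's inequality, at least half its mass lies in $[0,4m^2]^m$. Thus $f_0(\beta)\ge\nu^{-O(m)}$, and

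$$
\mathbb E\exp\big(\gamma^T(\xi-\xi^*)\big)\le\nu^{O(m)}\exp\big(O(\|\gamma\|_2^2)\big).
$$

Choose $\gamma$ so that $\gamma^T\xi=\pm\zeta\,\xi(A,B)$. Then $\|\gamma\|_2^2\le2\zeta^2|A||B|$, while $\xi^*(A,B)=(1+O(\zeta))(|A||B|-|A\cap B|)$. By Markov's inequality, (9) fails with probability at most

$$
\nu^{O(m)}\exp\big(-\zeta(a-1)(|A|+|B|)\big)\le\nu^{-3(|A|+|B|)},
$$

since $m=O((|A|+|B|)\log^2\nu)$. Summing over $A$ and $B$ completes the proof. $\square$

Finally, let $G$ be a graph on $V$. Let $\sigma(G)$ be the first iteration at which the relaxation for $G$ contains no fractional perfect matching. This relaxation is the face of the one for the clique on which the non-edges of $G$ vanish. So $\sigma(G)=1+\max\tau(x)$, taken over the points supported on $G$, and $\sigma(G)=0$ if there are none.

If $G$ is regular, Theorem 6.1 applies to its uniform point. It gives $\sigma(G)=(1-o(1))n$ whenever $\lambda=o(\log^{-4}n)$. For random graphs, we obtain the second-order term up to logarithmic factors.

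**Corollary 6.1.** *(i) If $\nu^{-1}\log^4\nu\le p\le1/2$, then with probability $1-o(1)$ the random graph $G=G(\nu,p)$ satisfies*

$$
\Omega\Big(\frac{\log(\nu p)}p\Big)\le n-\sigma(G)\le O\Big(\frac{\log^2\nu\,\log^4(2/p)}p\Big).
$$

*(ii) For $n\ge2$ and integers $1\le t\le n$, the least number of edges in a graph on $V$ with $\sigma(G)>n-t$ lies between $n^2/t$ and $O((n^2/t)\log^6n)$.*

*Proof.* The stability number of $G(\nu,p)$ is $\Omega(p^{-1}\log(\nu p))$ with high probability. So Theorem 6.2 gives the first inequality.

Let $X_0$ be the adjacency matrix divided by $\nu p$. By Bernstein's inequality and a union bound, with high probability $X_0$ satisfies (9) with $\varepsilon/2$ in place of $\varepsilon$, with $a=O(p^{-1}\log\nu)$ and with $b=0$. Likewise, its row sums are $\rho_v=1+O(\sqrt{\log\nu/(\nu p)})$.

Lemma 2.1 then applies to $X_0$. As $\Gamma$ is symmetric, $u:=\Gamma(\mathbf 1-\rho)$ has $\|u\|_\infty=o(1)$. The point

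$$
x_{vw}:=(1+u_v+u_w)(X_0)_{vw}
$$

lies in $F(V)$, has $K\le2/p$, and is $(2a,0)$-mixing. Theorem 6.1 now gives (i).

A graph as in (ii) has stability number at most $t$. By Turán's theorem, it has at least $\nu(\nu-t)/(2t)\ge n^2/t$ edges. For the upper bound, use (i) with $p=Ct^{-1}\log^6\nu$ and $C$ large. If this $p$ exceeds $1/2$, use the clique. $\square$

We do not know whether the factor $(1+\log K)^4$ can be removed from the spectral bound in Theorem 6.1. Its removal would extend the bound to expanders of constant degree with sufficiently small $\lambda$.
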